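# Arbitrary slow dynamics in a sinusoidally forced population of excitatory neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uribarri and Mindlin found that a population of excitatory Adler neurons resonates with a sinusoidal input, and that a second frequency becomes relevant when the input has two amplitudes. We ask how much complexity unequal amplitudes can produce in their Ott–Antonsen equations. Given any median excitability above threshold and any flow with a trapping ball, we construct a finite distribution of positive amplitudes for which the logarithmic intensities of certain sidebands of the firing rate follow that flow, on a slow time scale and to any prescribed accuracy. The forcing is a single weak sinusoid near the resonance. The coupling and the width of the excitability distribution are small, and are chosen together with the amplitudes. The population can therefore have any number of attracting tori, of arbitrarily large dimension, or any number of positive Lyapunov exponents. We also prove that this is impossible with homogeneous forcing, and that at fixed coupling and width the number of positive exponents is bounded.

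## I. INTRODUCTION

A rhythm that reaches a neural nucleus does not act on all of its cells with the same strength. The technique of Ott and Antonsen [1] makes it possible to study the consequences of this disparity in macroscopic equations derived from those of the neurons.

Uribarri and Mindlin [2] did so for excitatory Adler units coupled all-to-all with equal weights. Without forcing they found only fixed points. With forcing they reported limit cycles and chaos, a resonance, and a secondary peak when only some of the units receive the input. Chaos also occurs in related homogeneously forced populations [3, 4]. Recently, Contreras-Aso, Marín-Rodríguez and Mindlin [5] found tori and their breakdown in a partially forced network that has inhibition and synaptic filters, and that oscillates without input. They also showed that forcing a fraction $p$ of the units with amplitude $A$ is equivalent to forcing all of them with amplitude $pA$, up to corrections of order $p(1-p)A^2$. One might then expect weak heterogeneous forcing to add little to a purely excitatory population.

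We show that, for narrow distributions of excitability, it can add any finite-dimensional dynamics. The Ott–Antonsen equations of [2] can approximate any flow with a trapping ball, in the $C^1$ sense, up to a change of time scale and some additional phases. The flow can be read from the firing rate. There is no conflict with [5], since our amplitudes, although small, are large compared with the width of the excitabilities.

Realizing prescribed vector fields on slow or center manifolds is an established strategy, used by Poláčik [6], Funahashi and Nakamura [7] and Vakulenko [8]. Those constructions have a nonlinearity, spatial coefficients or a connection matrix at their disposal. Closer to our setting, Hoppensteadt and Izhikevich [9] programmed the effective connections of uniformly coupled oscillators with an input containing many tones. Here there is one tone and one coupling constant, and the information is carried by the histogram of amplitudes. We also borrow two ideas: pairwise coupling generates resonant triplet interactions [10], and quadratic interactions on separated time scales can be assembled into circuits [11].

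Section II presents the model and the notion of approximation. Section III reduces the population to a network of resonant triads, and Section IV programs that network. Section V contains the theorems, including bounds that limit the construction.

## II. THE FORCED MODEL

### A. Equations

The units of [2] obey

$$\dot\theta_i=w_i-\sin\theta_i+\frac kN\sum_{j=1}^N(1-\sin\theta_j)+A_i\sin\Omega t ,\qquad k>0 .$$

The $w_i$ follow a Lorentzian of center $w_0$ and half-width $\Delta>0$. The amplitudes are drawn independently from a distribution $\Gamma$, which we take to have finitely many values $A_l$, with probabilities $p_l>0$. For $N\to\infty$, on the Ott–Antonsen manifold, the order parameters $|z_l|<1$ of the subpopulations satisfy

$$\dot z_l=[\,i(w_0+J_l)-\Delta\,]z_l+\frac{1-z_l^2}{2},\qquad J_l=k(1-\operatorname{Im}r)+A_l\sin\Omega t,\qquad r=\sum_l p_lz_l .\tag{1}$$

All our results concern these equations.

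### B. Measure of the activity

The mean firing rate is the flux through $\theta=3\pi/2$,

$$X=\frac1{2\pi}\sum_l p_l\operatorname{Re}\left[\frac{1+iz_l}{1-iz_l}\,(w_0+i\Delta+1+J_l)\right].$$

We observe it through $d$ windowed Fourier coefficients, which we call *readouts*:

$$Z_j(t)=\int_t^{t+L_j}X(t')\,e^{-i\Omega_jt'}dt',\qquad j=1,\dots,d.\tag{2}$$

The auxiliary systems below will have readouts of the same kind.

Fix a closed ball $B\subset\mathbb R^d$, an accuracy $\eta>0$, and a $C^1$ vector field $f$ defined near $B$ that points strictly inward on $\partial B$. Let $\varphi^t$ be its flow.

**Definition.** A system *emulates* $f$ if there are a time $T>0$, readouts $Z_j$, constants $c_j$, and a compact, full-dimensional region $\mathcal N$ of its phase space with the following properties. The region has smooth coordinates $(x,\phi,y)\in B\times\mathbb T\times\mathcal D$, where $\mathbb T$ is a flat torus made of at least $d$ circles of equal length and $\mathcal D$ is a product of closed balls.

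**(E1)** The time-$T$ map $F$ sends $\mathcal N$ into its interior, and on $\mathcal N$

$$|x\circ F-\varphi^1(x)|<\eta,\qquad \big\|DF-\operatorname{diag}\big(D\varphi^1(x),\mathrm{Id},0\big)\big\|<\eta .$$

**(E2)** The solution starting at any $(x,\phi,y)\in\mathcal N$ satisfies

$$\big|\,c_j+\log|Z_j(tT)|^2-\varphi^t_j(x)\big|<\eta\qquad(0\le t\le1,\ 1\le j\le d).$$

For a forced system, $T$ must be a multiple of the forcing period.

Since $\mathcal N$ is trapping, (E2) holds again on each later interval of length $T$, with the current value of $x$. The readouts thus trace an approximate orbit of $f$ for all future time.

### C. Passing to a limit

We use two classical results. Both hold uniformly on bounded time intervals and on compact sets of initial data for which the limiting solutions exist.

**Averaging** [12]. Suppose that the fields $g_n(u,t)$ are locally bounded and Lipschitz in $u$, uniformly in $n$, and that $\int_0^tg_n(u,t')dt'\to\int_0^tg(u,t')dt'$ for every $(u,t)$. Then the solutions of $\dot u=g_n$ converge to those of $\dot u=g$. By Gronwall's inequality, an extra term tending to zero in $L^1(dt)$ does not change the limit. The result also applies to integrals along solutions, which can be appended as variables.

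**Tikhonov's theorem** [13], in triangular form. Consider a smooth system

$$\dot x=g(x,y,\varepsilon),\qquad \varepsilon^{n_i}\dot y_i=g_i(x,y,\varepsilon),\qquad n_1>n_2>\dots\ge1 .$$

Suppose that $g_i(x,y,0)$ depends only on $x,y_1,\dots,y_i$, that it vanishes at $y=0$, and that its derivative in $y_i$ is Hurwitz there. Take $y(0)$ in a small neighborhood of $0$, independent of $\varepsilon$. As $\varepsilon\to0$, $y$ stays bounded and tends to $0$ away from $t=0$, while $x$ tends to the solution of $\dot x=g(x,0,0)$.

All the systems to which we apply these results are real analytic. Their hypotheses remain valid on a small complex neighborhood of the initial data, so Cauchy's estimates upgrade the convergence of time-$T$ maps to $C^1$ convergence.

Conditions (E1) and (E2) are strict inequalities on compact sets. This gives the following **transfer principle**. Let $\Sigma$ emulate $f$, and let the systems $\Sigma_n$ have the variables of $\Sigma$ and possibly further variables $y'$. Suppose that, after rescaling time:

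- their time-$T$ maps converge in $C^1$ to $(F,0)$ on $\mathcal N\times\{|y'|\le\text{const}\}$;
- the moduli of their readouts, multiplied by suitable constants, converge uniformly to those of $\Sigma$.

Then $\Sigma_n$ emulates $f$ for large $n$.

Each small parameter below is local to its lemma. It is chosen after the simpler system has been completely fixed.

## III. THE AUTONOMOUS MODEL

### A. Averaging at the resonance

Near the resonance, Eq. (1) is governed by the case $\beta=0$ of

$$\frac{du_l}{d\tau}=(i-\delta)u_l+h_l-\bar h_lu_l^2,\qquad h_l=\alpha_l+i\beta+i\sum_gm_gu_g,\qquad |u_l|<1,\tag{3}$$

where $\delta,\alpha_l,m_l>0$ and $\beta\ge0$. This is a forced Kuramoto model [14] with unequal forcing strengths and with the cosine coupling familiar from Josephson arrays [15]. Its readouts are

$$Z_j(\tau)=\int_\tau^{\tau+L_j}\sum_gm_gu_g(\tau')\,e^{-i\nu_j\tau'}d\tau',\qquad \nu_j>0,\quad L_j\in\frac{2\pi}{\nu_j}\mathbb N.\tag{4}$$

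A constant term in the sum does not contribute to (4).

**Lemma 1.** *Let $w_0>1$ and $\Phi=\sqrt{w_0^2-1}$. If a system (3) with $\beta=0$ emulates $f$, then so does a system (1) with arbitrarily small positive $k$, $\Delta$, $A_l$ and $\Omega-\Phi$. The same holds with $r$ in place of $X$ in (2).*

*Proof.* Put $\varrho=w_0-\Phi\in(0,1)$, so that $1+\varrho^2=2\varrho w_0$ and $1-\varrho^2=2\varrho\Phi$. Under the change of variables

$$z_l=i\,\frac{\varrho+v_l}{1+\varrho v_l},\qquad v_l=\bar u_le^{i\Omega t},$$

Eq. (1) becomes exactly

$$\dot u_l=i(\Omega-\Phi)u_l-\frac{iJ_l+\Delta}{2\Phi}\left(e^{i\Omega t}+2w_0u_l+u_l^2e^{-i\Omega t}\right).$$

We have $z_l=i\varrho+i(1-\varrho^2)(v_l-\varrho v_l^2+\cdots)$. The time averages at fixed $u$ are therefore

$$\langle J_l\rangle=k(1-\varrho),\qquad \langle J_le^{i\Omega t}\rangle=\frac{iA_l}2-k\varrho\Phi\sum_gp_gu_g .$$

Choose

$$A_l=4\Phi\varepsilon\alpha_l,\qquad kp_l=\frac{2\varepsilon m_l}{\varrho},\qquad \Delta=\frac{\varepsilon\Phi\delta}{w_0},\qquad \Omega=\Phi+\varepsilon+\frac{w_0}{\Phi}\langle J_l\rangle .$$

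In the time $\tau=\varepsilon t$, the averaged system is (3) with $\beta=0$. We let $\varepsilon\to0$ along values for which $T/\varepsilon$ is a multiple of $2\pi/\Omega$.

On compact subsets of the polydisc,

$$X=\frac\Phi{2\pi}\sum_lp_l\operatorname{Re}\frac{1-v_l}{1+v_l}+O(\varepsilon).$$

To leading order, the coefficient of $e^{i\Omega t}$ is $-\frac{\Phi}{2\pi}\sum p_l\bar u_l$ in $X$, and $i(1-\varrho^2)\sum p_l\bar u_l$ in $r$. Take $\Omega_j=\Omega-\varepsilon\nu_j$ and windows $L_j/\varepsilon$. By averaging, $\varepsilon$ times the readout (2) converges to a nonzero multiple of the complex conjugate of (4). The transfer principle applies. ∎

### B. A locked subpopulation

The constant field $i\beta$ can be supplied by units that are locked to the input.

**Lemma 2.** *If a system (3) with $\beta>0$ emulates $f$, then so does one with $\beta=0$ and the same $\delta$ and $T$.*

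*Proof.* Remove $i\beta$ and add a subpopulation $u_*$ with $m_*=\beta$ and $\alpha_*=1/\varepsilon$. Write

$$u_*=1+\varepsilon\Big[\frac{i-\delta}2+i\beta+i\operatorname{Re}\sum_{g\ne *}m_gu_g+y'\Big],\qquad |y'|\le\delta/4 .$$

The bracket has real part at most $-\delta/4$, so $|u_*|<1$ for small $\varepsilon$. Substitution gives $\varepsilon\,dy'/d\tau=-2y'+O(\varepsilon)$. The other equations and the readouts differ from the original ones by $O(\varepsilon)$. Tikhonov's theorem and the transfer principle finish the proof. ∎

### C. Rotational solutions and their resonances

Let $\mathcal F$ be a finite set of positive frequencies containing $\nu_1,\dots,\nu_d$. We label modes by their frequencies. A *three-wave network* on $\mathcal F$ is a system

$$\dot W_a=\mu_aW_a+\sum_{\{b,c\}:\ b+c=a}U_{bc}W_bW_c+\sum_{b:\ a+b\in\mathcal F}V_{ab}W_{a+b}\overline W_b,\tag{5}$$

with all indices in $\mathcal F$, complex coefficients, and $U_{bc}=U_{cb}$. Its readouts are $\int_t^{t+\ell}W_{\nu_j}dt'$.

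We call the coefficients $U,V$ *$\vartheta$-admissible* if they are nonzero and their arguments lie within $\vartheta$ of those of

$$U^0_{ab}=1\quad(a\ne b),\qquad U^0_{aa}=-(1-i),\qquad V^0_{ab}=-\big[(4a+5b)+i(a+5b)\big].\tag{6}$$

The population will dictate $U$ and $V$, but it leaves the $\mu_a$ completely free.

**Lemma 3.** *For every $\mathcal F$ and $\vartheta>0$ there are $\vartheta$-admissible coefficients with the following property. If (5) emulates $f$ for some $(\mu_a)$, then a system (3) with $\beta>0$ emulates $f$, with $\delta T$ as large as desired.*

*Proof.* Multiplying all frequencies by a positive constant changes neither (5) nor admissibility. We may therefore assume $\mathcal F\subset(0,1/2)$. Step 3 specifies how small the frequencies must be, and that choice is made before all the others.

*Step 1: placing the eigenvalues.* For $0<a<1/2$ define

$$H_a=\frac{\sqrt{1-2a^2}+i}{\sqrt8},\qquad \zeta_a=\frac{2iH_a}{1+a}.$$

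Since $4|H_a|^2=1-a^2$,

$$i\zeta_a+H_a-\bar H_a\zeta_a^2=0,\qquad i-2\bar H_a\zeta_a=ia,\qquad \zeta_a^2=-\frac{1-a}{1+a}\,\frac{H_a}{\bar H_a}.\tag{7}$$

Thus, for $\delta=0$, a subpopulation in the constant field $H_a$ rotates with frequency $a$ around $\zeta_a$.

Take one subpopulation for each $a\in\mathcal F$, and one more with a frequency $o$ satisfying $0<o<\min\mathcal F$. Set

$$m_a=\varepsilon n_a,\qquad n_o=1,\qquad \delta=\varepsilon^2\delta_0 .$$

We prescribe the total field at equilibrium to be $H_{\hat a}$, where $\hat a$ is a parameter near $a$ and $\hat o=o$. Let $u_a^*$ be the root of $(i-\delta)u+H_{\hat a}-\bar H_{\hat a}u^2$ near $\zeta_{\hat a}$, and put

$$\alpha_a+i\beta=H_{\hat a}-i\sum_gm_gu_g^* .$$

This is consistent because $\operatorname{Im}H_{\hat a}$ does not depend on $a$. For small $\varepsilon$ it gives $\alpha_a>0$ and $\beta>0$.

With $\xi_a=u_a-u_a^*$ and $Y=\sum m_g\xi_g$, Eq. (3) reads

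$$\frac{d\xi_a}{d\tau}=\Big(i\hat a-\frac\delta{\hat a}+O(\delta^2)\Big)\xi_a+iY+i(u_a^*)^2\bar Y+N_a+i\xi_a^2\bar Y,\qquad N_a=-\bar H_{\hat a}\xi_a^2+2iu_a^*\xi_a\bar Y .$$

At $\varepsilon=0$ the eigenvalues $\pm i\hat a$ are simple. In the perturbation series for the eigenvalue $\lambda_a$ near $i\hat a$, the first-order term is $im_a$, and the second-order terms passing through $\xi_g$ are imaginary. Those passing through $\bar\xi_g$ equal $m_am_g\zeta_{\hat a}^2\bar\zeta_{\hat g}^2/[i(\hat a+\hat g)]$. Hence $\operatorname{Im}\lambda_a=\hat a+O(\varepsilon)$ and

$$\operatorname{Re}\lambda_a=\varepsilon^2\Big[-\frac{\delta_0}{\hat a}+n_a\sum_gn_gG_{ag}\Big]+O(\varepsilon^3),\qquad G_{ag}=\frac{\operatorname{Im}(\zeta_{\hat a}^2\bar\zeta_{\hat g}^2)}{\hat a+\hat g}.\tag{8}$$

The argument of $H_a$ increases with $a$ and lies in $(\pi/4,\pi/2)$. So $G_{ag}$ has the sign of $a-g$: the slowest subpopulation supplies gain to all the others.

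Consider the map

$$(n_a,\hat a)_{a\in\mathcal F}\longmapsto(\varepsilon^{-2}\operatorname{Re}\lambda_a,\ \operatorname{Im}\lambda_a)_{a\in\mathcal F}.$$

It extends analytically to $\varepsilon=0$. At $\varepsilon=\delta_0=0$, $n_a=0$, $\hat a=a$, its value is $(0,a)$ and its Jacobian is the invertible matrix $\operatorname{diag}(G_{ao},1)$. For small $\delta_0>0$, the implicit function theorem gives a preimage of $(0,a)$ with

$$n_a=\frac{\delta_0}{aG_{ao}}+O(\delta_0^2)>0 .$$

Fix such a $\delta_0$ and apply the theorem again in $\varepsilon$. For every small $\varepsilon>0$ we obtain positive masses, and $\hat a=a+O(\varepsilon)$, such that

$$\lambda_a=ia\quad(a\in\mathcal F),\qquad \operatorname{Re}\lambda_o<0 .$$

The last inequality follows from (8) and $G_{og}\le0$. The Jacobian is still invertible, so the $\lambda_a$ with $a\in\mathcal F$ can be moved independently to any nearby complex values.

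*Step 2: the resonant coefficients.* The coordinates that diagonalize the linear part are

$$W_a=\xi_a+\sum_{g\ne a}\frac{m_g}{a-g}\,\xi_g+\sum_g\frac{\zeta_a^2m_g}{a+g}\,\bar\xi_g+O(\varepsilon^2).\tag{9}$$

The inverse change has the signs of both sums reversed, and $Y=\sum m_gW_g+O(\varepsilon^2)$. The errors here are linear forms with coefficients $O(\varepsilon^2)$. The quadratic part of $dW_a/d\tau$ is obtained by replacing each $\xi_g$ in (9) by $N_g$. In $N_g$, every factor of a monomial other than $W_g$ costs at least one power of $\varepsilon$.

Let $a+b=c$ in $\mathcal F$. Define $U_{ab}$ as the coefficient of $W_aW_b$ in $dW_c/d\tau$. For $a\ne b$, only $N_a$, $N_b$ and $N_c$ contribute at order $\varepsilon^2$. They give $2m_am_b$ times

$$\frac{\bar H_a}{b(a-b)},\qquad \frac{\bar H_b}{a(b-a)},\qquad -\frac{\bar H_c}{ab},$$

respectively. Therefore

$$U_{ab}=2m_am_b\,\mathcal U_{ab}+O(\varepsilon^3),\qquad \mathcal U_{ab}=\frac1{ab}\left[\frac{a\bar H_a-b\bar H_b}{a-b}-\bar H_c\right].\tag{10}$$

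For $a=b$, the term $N_a$ dominates:

$$U_{aa}=-m_a\bar H_a/a+O(\varepsilon^2).\tag{11}$$

Define $V_{ab}$ as the coefficient of $W_c\overline W_b$ in $dW_a/d\tau$, allowing $a=b$. Put $s=b+c$ and, using (7),

$$E_g(t)=\frac{\bar H_g\zeta_g^2}{t}+i\zeta_g=-H_g\left[\frac1t+\frac{2(t-g)}{t(1+g)}\right].$$

Only $N_a$, $N_c$ and $\bar N_b$ contribute at order $\varepsilon^2$. They give $2m_bm_c$ times

$$\frac{E_a(c)}b,\qquad -\frac{E_c(s)}b,\qquad \frac{\zeta_a^2\,\overline{E_b(s)}}c,$$

respectively. Thus $V_{ab}=-2m_bm_c\mathcal V_{ab}+O(\varepsilon^3)$, where

$$\mathcal V_{ab}=H_a\Big[\frac1{bc}+\frac2{c(1+a)}\Big]-H_c\Big[\frac1{bs}+\frac2{s(1+c)}\Big]-\frac{1-a}{1+a}\,\frac{H_a\bar H_b}{\bar H_a}\Big[\frac1{cs}+\frac2{s(1+b)}\Big].\tag{12}$$

*Step 3: low frequencies.* Let all frequencies tend to zero with fixed ratios. Up to terms of fourth order,

$$\sqrt8\,H_g=1+i-g^2,\qquad \sqrt8\,\frac{H_a\bar H_b}{\bar H_a}=1+i-a^2-i(b^2-a^2).$$

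Then $\sqrt8\,\bar H_a\to1-i$ in (11), and in (10)

$$\sqrt8\,\mathcal U_{ab}\to\frac{c^2-a^2-ab-b^2}{ab}=1 .$$

In $\sqrt8\,\mathcal V_{ab}$, we use $\frac1{bc}=\frac1{bs}+\frac1{cs}$ to find that the constant $1+i$ is multiplied by

$$\frac2s\left[\frac2{1+a}-\frac1{1+c}-\frac{1-a}{(1+a)(1+b)}\right]\longrightarrow2 .$$

The quadratic terms contribute, in the limit,

$$-\frac{a^2}{bc}+\frac{c^2}{bs}+\frac{a^2+i(b^2-a^2)}{cs}=\frac{a+c+i(b-a)}s .$$

Adding the two,

$$\sqrt8\,\mathcal V_{ab}\longrightarrow\frac{(4a+5b)+i(a+5b)}{a+2b}.$$

These limits have the arguments required by (6). We fix the frequencies small enough, then $\delta_0$, and then $\varepsilon$, so that the coefficients are $\vartheta$-admissible.

*Step 4: small oscillations.* Suppose that (5), with these coefficients and some $(\mu_a)$, emulates $f$ with time $T_0$. By Step 1 we can arrange $\lambda_a=ia+\sigma\mu_a$ for small $\sigma>0$, changing the parameters by $O(\sigma)$. Set

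$$W_a=\sigma e^{ia\tau}\widetilde W_a\quad(a\in\mathcal F),\qquad W_o=\sigma y',\qquad t=\sigma\tau .$$

Then $\sigma\dot y'=\lambda_oy'+O(\sigma)$. Thus $y'\to0$ for $t>0$, and $\int|y'|dt=O(\sigma)$. The cubic terms in the equation for $\widetilde W$ are $O(\sigma)$. The quadratic terms that survive averaging are exactly those in (5). We let $\sigma\to0$ along a sequence for which $e^{iaT_0/\sigma}\to1$ for all $a\in\mathcal F$, as Dirichlet's approximation theorem allows. The time-$T_0$ maps in the coordinates $W/\sigma$ then converge to $(F,0)$.

In (4), take for $L_j$ the multiple of $2\pi/\nu_j$ nearest to $\ell/\sigma$. The equilibrium contributes nothing. By averaging, the readout converges to $\int_t^{t+\ell}\widetilde W_{\nu_j}dt'$ times the coefficient of $W_{\nu_j}$ in $Y$, which is $m_{\nu_j}+O(\varepsilon^2)\neq0$. The transfer principle applies, and $\delta T=\delta T_0/\sigma\to\infty$. ∎

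## IV. THE THREE-WAVE NETWORK

The arguments in (6) allow one mode to alter the growth rate of another while suffering only a frequency shift in return. We use this one-way action to build $f$ term by term.

**Lemma 4.** *There are $\mathcal F$ and $\vartheta>0$ such that, for any $\vartheta$-admissible coefficients, the network (5) emulates $f$ for some $(\mu_a)$.*

*Proof. Step 1: expansion of $f$.* Write $e^x=(e^{x_1},\dots,e^{x_d})$ and

$$\Psi_\theta(v)=\frac{1+(\theta+v)^2}{v}.$$

The functions $\Psi_5(1+\kappa\cdot e^x)$, with $\kappa\in(0,\infty)^d$, span a dense subspace of $C^1(B)$. Indeed, their closed span contains all their $\kappa$-derivatives and, by continuity, the values of these at $\kappa=0$. For a multi-index $m$, that value is $\Psi_5^{(|m|)}(1)\,e^{m\cdot x}$. Neither $\Psi_5(v)=v+10+26/v$ nor any of its derivatives vanishes at $1$, and polynomials in $e^x$ are dense in $C^1(B)$.

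We can therefore choose constants $C_l\ne0$, vectors $\kappa_l$ and coordinate directions $\mathbf e_{j(l)}$ such that

$$\tilde f(x)=\sum_{l=1}^nC_l\,\Psi_{\theta_l}(1+\kappa_l\cdot e^x)\,\mathbf e_{j(l)}\tag{13}$$

points strictly inward on $\partial B$, and has a flow within $\eta/2$ of $\varphi^t$ in $C^1$ for $0\le t\le1$. This holds whenever all the $\theta_l$ are close enough to $5$.

*Step 2: the modes.* Choose rationally independent positive numbers $\nu_1,\dots,\nu_d,\omega_1,\dots,\omega_n$ such that $\omega_l-\nu_{j(l)}$ has the sign of $C_l$. The set $\mathcal F$ consists of the following frequencies.

| Mode | Frequency | Role |
|---|---|---|
| $M_j$ | $\nu_j$ | carries $x_j$ |
| $P_l$ | $\omega_l$ | carries the $l$-th term of (13) |
| $Q_l$ | $2\omega_l$ | saturates $P_l$ |
| $R_{lj}$ | $2\omega_l+\nu_j$ | lets $M_j$ detune $Q_l$ |
| $S_l$ | $\omega_l+\nu_{j(l)}$ | lets $P_l$ act on $M_{j(l)}$ |

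By rational independence, the only triads are

$$P_l+P_l\to Q_l,\qquad Q_l+M_j\to R_{lj},\qquad P_l+M_{j(l)}\to S_l,\qquad P_l+S_l\to R_{l\,j(l)}.$$

We drop the index $l$ where possible, and write $\nu=\nu_{j(l)}$ and $x_*=x_{j(l)}$.

For $a\ne b$ put $K_{ab}=-U_{ab}V_{ab}$. By (6), its argument is close to $\arctan\frac{a+5b}{4a+5b}$. This angle lies in $(0,\pi/4)$ and decreases strictly with $a/b$. Also, $U^0_{aa}V^0_{aa}$ is a positive multiple of $(1-i)(3+2i)=5-i$. We choose $\vartheta$ so small that:

- $\operatorname{Im}K_{ab}>0$ for all these triads;
- $\operatorname{Im}(K_{\nu\omega}/K_{\omega\nu})$ has the sign of $\omega-\nu$, and hence of $C_l$;
- $U_{\omega\omega}V_{\omega\omega}=\chi(\theta-i)$, with $\chi>0$ and $\theta=\theta_l$ as close to $5$ as Step 1 requires.

*Step 3: the linear coefficients.* With positive constants $\lambda$ and $\gamma=\gamma_l$ to be fixed below, set

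$$\mu_{M_j}=0,\quad \mu_P=\varepsilon^2,\quad \mu_Q=-\lambda[1+i(1+\theta)],\quad \mu_{R_j}=\frac{iK_{2\omega,\nu_j}}{\lambda\kappa_j},\quad \mu_S=\frac{iK_{\omega\nu}}{\varepsilon\gamma},$$

where $\kappa_j$ is the $j$-th component of $\kappa_l$. Let $\phi$ collect the arguments of the $M_j$ and $P_l$, and introduce

$$|M_j|^2=e^{x_j},\quad |P|^2=\varepsilon^2\Pi,\quad Q=qP^2,\quad R_j=\rho_jP^2M_j,\quad S=\varepsilon\Big(\frac{i\gamma U_{\omega\nu}}{K_{\omega\nu}}+\varepsilon\psi\Big)PM_{j(l)} .$$

The right-hand sides of the resulting equations do not depend on $\phi$. In particular,

$$\dot P/P=-i\varepsilon\gamma e^{x_*}+\varepsilon^2\big(1+V_{\omega\omega}q\,\Pi+V_{\omega\nu}\psi e^{x_*}\big)+O(\varepsilon^3),\qquad \dot M_j/M_j=O(\varepsilon^3).$$

The term of order $\varepsilon$ is purely imaginary, so it does not affect $\Pi$. We obtain

$$\begin{aligned}
\varepsilon\dot\psi&=(iK_{\omega\nu}/\gamma)\,\psi+O(\varepsilon),\\
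\dot q&=\mu_Qq+U_{\omega\omega}+\sum_jV_{2\omega,\nu_j}e^{x_j}\rho_j+O(\varepsilon),\\
\dot\rho_j&=\mu_{R_j}\rho_j+U_{2\omega,\nu_j}\,q+O(\varepsilon),\\
\dot\Pi&=2\varepsilon^2\Pi\big[1+\Pi\operatorname{Re}(V_{\omega\omega}q)+e^{x_*}\operatorname{Re}(V_{\omega\nu}\psi)+O(\varepsilon)\big],\\
\dot x_j&=2\varepsilon^3\Big[\sum_{l:\,j(l)=j}\gamma_l\operatorname{Im}\big(K_{\nu_j\omega_l}/K_{\omega_l\nu_j}\big)\,\Pi_l+O(\varepsilon)\Big].
\end{aligned}\tag{14}$$

All remainders are analytic in the variables and in $\varepsilon$. They include every term from the fourth family of triads.

*Step 4: eliminating the fast variables.* In the time $\varepsilon^3t$, system (14) has Tikhonov's triangular form, with blocks $\psi$, $(q,\rho)$ and $\Pi$.

The first block is stable at $\psi=0$, because $\operatorname{Im}K_{\omega\nu}>0$.

The second block is affine, with equilibrium

$$V_{2\omega,\nu_j}\rho_j=-i\lambda\kappa_jq,\qquad q=\frac{U_{\omega\omega}}{\lambda[1+i(\theta+v)]},\qquad v=1+\kappa\cdot e^x .$$

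Its matrix, multiplied by $\lambda$, tends to $\operatorname{diag}(0,\ iK_{2\omega,\nu_j}/\kappa_j)$ as $\lambda\to0$. The last $d$ entries have negative real part. Second-order perturbation moves the simple eigenvalue $0$ to $-\lambda^2[1+i(\theta+v)]+O(\lambda^3)$. We fix $\lambda$ so small that this block is Hurwitz for all $x$ in a neighborhood of $B$.

At that equilibrium,

$$\operatorname{Re}(V_{\omega\omega}q)=\frac\chi\lambda\operatorname{Re}\frac{\theta-i}{1+i(\theta+v)}=-\frac{\chi}{\lambda\Psi_\theta(v)}.$$

The third block is therefore a logistic equation, with stable equilibrium $\Pi=(\lambda/\chi)\Psi_\theta(v)$. Finally, the signs in Step 2 allow us to choose $\gamma_l>0$ such that

$$\frac{2\lambda\gamma_l}{\chi_l}\operatorname{Im}(K_{\nu\omega}/K_{\omega\nu})=C_l .$$

The limiting equation for $x$ is then exactly $\dot x=\tilde f(x)$.

*Step 5: emulation.* Let $y$ be the deviation of the fast variables from these equilibria, restricted to a small ball, and let $T=\varepsilon^{-3}$. By Section II C, the time-$T$ map in $(x,y)$ converges in $C^1$ to the time-one map of $\tilde f$ in $x$, and to zero in $y$. Fix a sufficiently small $\varepsilon$.

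The phases advance by a smooth function of $(x,y)$. Giving the circles of $\mathbb T$ a sufficiently small length makes the derivative of this function as small as we wish. This proves (E1).

As $\ell\to0$, the quantity $\log|\ell^{-1}\int_t^{t+\ell}M_j\,dt'|^2$ converges uniformly to $x_j(t)$. This proves (E2). ∎

## V. RESULTS

### A. Heterogeneously forced with discrete distribution

**Theorem 1.** *Let $f$ be a $C^1$ vector field pointing strictly into a closed ball of $\mathbb R^d$, and let $\eta>0$.*

*(a) For every $w_0>1$ there are $k,\Delta\in(0,\eta)$, a frequency $\Omega$ within $\eta$ of $\sqrt{w_0^2-1}$, and a finitely supported $\Gamma$ on $(0,\eta)$, such that (1) emulates $f$ with accuracy $\eta$.*

*(b) For every $k>0$ and $w_0$ with $w_0+k>1$ there are $\Delta\in(0,\eta)$, a frequency $\Omega$, and a finitely supported $\Gamma$ on $(0,\infty)$, such that (1) emulates $f$ with accuracy $\eta$, with $r$ in place of $X$ in (2).*

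*Both conclusions persist under sufficiently small changes of the parameters.*

*Proof.* (a) Take $\mathcal F$ and $\vartheta$ from Lemma 4, the coefficients $U,V$ from Lemma 3, and then the $\mu_a$ from Lemma 4. Apply Lemmas 3, 2 and 1, in that order.

(b) Follow the same steps. In Lemma 1, use $w_*=w_0+k$ in place of $w_0$, and

$$J_l=-\sum_gkp_g\operatorname{Im}z_g+A_l\sin\Omega t .$$

Only the value of $\langle J_l\rangle$ changes. It is still $O(\varepsilon)$ and independent of $l$, and the choice of $\Omega$ absorbs it. We obtain an emulating system whose weights $kp_l$ are $O(\varepsilon)$, so that $\sum p_l<1$. By Lemma 3 we may also assume $e^{-\Delta T}<\eta$.

Give the remaining fraction of the units a large amplitude $A$, and write their order parameter as

$$y'E(t),\qquad E(t)=e^{iA(1-\cos\Omega t)/\Omega}.$$

We have $E(0)=E(T)=1$, and $\int_0^tE\,dt'\to0$ as $A\to\infty$, by stationary phase. The contributions of this subpopulation to $r$ and to the coupling carry a factor $E$ or $\bar E$. So do the terms arising from its own $(1-z^2)/2$. Averaging leaves the emulating system unchanged and appends

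$$\dot y'=\Big[i\Big(w_*-\sum_gkp_g\operatorname{Im}z_g\Big)-\Delta\Big]y' .$$

This variable contracts by $e^{-\Delta T}$ in time $T$, so the enlarged system emulates $f$ when $y'$ is restricted to a small disc. The transfer principle gives (b) for large $A$.

Persistence follows from the strict inequalities in the definition, keeping $T$ equal to a fixed number of periods. ∎

Part (b) includes the values $(w_0,k)=(1.1,1.5)$ used in [2], although it does not reach the width $\Delta=0.05$ used there.

**Corollary.** *Let $n\ge1$. In either regime of Theorem 1, the parameters can be chosen so that an iterate of the period map of (1) has:*

*(i) $n$ attracting invariant $C^1$ tori of dimension at least $n$, belonging to distinct responses of the population; or*

*(ii) a compact attracting set on which every ergodic invariant measure has at least $n$ positive Lyapunov exponents.*

*Each of the two alternatives can be realized.*

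*Proof.* (i) Take $d=n$, and let $f(x)=-(x-x^{(i)})$ on $n$ disjoint closed balls $B_i\subset B$ with centers $x^{(i)}$. For small $\eta$, the map $F$ sends each $B_i\times\mathbb T\times\mathcal D$ into its interior, with derivative $\eta$-close to $\operatorname{diag}(e^{-1}\mathrm{Id},\mathrm{Id},0)$. The graph transform [16] gives an attracting invariant $C^1$ graph over $\mathbb T$. Its estimates involve only the norms of the blocks of $DF$, so the required $\eta$ does not depend on $\mathbb T$ or $\mathcal D$. By (E2), the readouts on these tori stay near different points $x^{(i)}$ at all times.

(ii) Embed in some $\mathbb R^d$ the suspension flow of a product of $n$ hyperbolic automorphisms of the 2-torus. Extend it to a field $f$ that contracts the normal directions and points into a large ball. This gives a hyperbolic attractor with $n$ unstable directions. On a trapping neighborhood $O$, an iterate of $D\varphi^1$ strictly preserves and expands a field of cones around those directions. The same holds for $\operatorname{diag}(D\varphi^1,\mathrm{Id},0)$, since the added directions do not expand. By (E1), it holds for $DF$ on the trapping region $O\times\mathbb T\times\mathcal D$ once $\eta$ is below a threshold that depends only on $f$. ∎

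### B. Homogeneous forcing and general bounds

The next result shows that unequal amplitudes are necessary, and that $\Delta$ must become small if $k$ stays bounded. Parts (b) and (c) use the hyperbolic metric of the disc, a familiar tool for such equations [17]. A related contraction between forced and unforced units appears in [5].

**Theorem 2.** *In (1), replace $\sin\Omega t$ by any continuous periodic function, and let $w_0$ be arbitrary.*

*(a) If all units have the same amplitude, no iterate of the period map has an invariant Jordan curve, and at most one Lyapunov exponent is nonnegative.*

*(b) If $k<2\Delta$, then for every finitely supported $\Gamma$ a single periodic solution attracts all solutions.*

*(c) For every finitely supported $\Gamma$, at most $k/(2\Delta^2)$ Lyapunov exponents are nonnegative.*

*The exponents are those of any ergodic invariant measure of the period map.*

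*Proof.* Let $q_l=1-|z_l|^2$. Equation (1) gives

$$\dot q_l=2\Delta|z_l|^2-q_l\operatorname{Re}z_l.\tag{15}$$

This is positive when $|z_l|/q_l>1/(2\Delta)$. Invariant measures are therefore supported on the compact set where $|z_l|/q_l\le1/(2\Delta)$ for all $l$.

(a) For a single subpopulation, the Euclidean divergence of (1) is $-2\Delta-(2+k)\operatorname{Re}z$. By (15), the divergence with respect to the area density $q^{-2-k}$ is

$$-2\Delta-2(2+k)\Delta\,|z|^2/q\le-2\Delta .$$

An invariant Jordan curve would enclose an invariant region of finite positive area, which is impossible. The two exponents add up to at most $-2\Delta$.

(b) Let $\xi_l$ be an infinitesimal variation of $z_l$, divided by $q_l$. For some real functions $\omega_l(t)$,

$$\dot\xi_l=\Big[i\omega_l-\Delta\frac{1+|z_l|^2}{q_l}\Big]\xi_l-\frac{ikz_l}{q_l}\sum_gp_gq_g\operatorname{Im}\xi_g.\tag{16}$$

Since $2|z_l|\le1+|z_l|^2$, the norm $\max_l|\xi_l|$ decays at a rate of at least $\Delta-k/2$. The period map is thus a strict contraction for the maximum of the hyperbolic distances, which is a complete metric on the polydisc.

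(c) Use the norm $(\sum p_l|\xi_l|^2)^{1/2}$. The symmetric part of the first term in (16) is at most $-\Delta$. The second term is an operator of real rank at most one, with norm at most $k/(2\Delta)$ on the support of an invariant measure. Hence $n$-dimensional volumes grow at a rate of at most $-n\Delta+k/(2\Delta)$. If $n$ exponents are nonnegative, this number is nonnegative too. ∎

## VI. CONCLUSIONS

The growth of complexity with heterogeneity observed in [2] has no qualitative limit. With one amplitude, the forced population contracts area in a disc. With finitely many amplitudes and a sufficiently narrow distribution of excitabilities, it can emulate any flow with a trapping ball. It needs no inhibition, delay, synaptic dynamics or structured connectivity to do so.

The amplitudes assign different rotation frequencies to otherwise identical subpopulations. A locked subpopulation and a slowly rotating one together compensate the damping of the rest, and resonant triads provide the interactions.

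The construction is an existence proof. It gives no useful estimate of the number of amplitudes, the time scale, or the size of the parameter regions and basins, and it does not determine the motion on the tori. Theorem 2 shows that $n$ positive exponents require $\Delta\le\sqrt{k/(2n)}$. We do not know how close to this bound a distribution of amplitudes can come.
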